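# Optimal trade execution under large liquidity noise: the role of persistence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the purchase of a large position in a block-shaped order book with random depth. The problem is known to have one wait region and one buy region (WR-BR structure) for deterministic depth and under a convexity condition on the noise. We prove WR-BR structure without convexity in two classes of models: liquidity that is independent over time, and liquidity that follows a geometric random walk or exponential Lévy process under constant resilience. The noise may be arbitrarily large, provided it has a finite mean. In discrete time the optimal strategy is unique.

Among log-linear autoregressions with persistence in $[0,1]$, these two extremes are the only ones with WR-BR structure for every noise law. In continuous time, every positive speed of mean reversion admits a counterexample with Poisson noise and constant coefficients. Finally, in discrete time we determine exactly which deterministic inventory penalties preserve WR-BR structure for all independent liquidity processes.

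## 1 Introduction

The depth of an order book fluctuates, and a trader who executes a large order has to decide how to respond. The natural response is a barrier rule: buy when the remaining position is large relative to the current price deviation, and wait otherwise. The state space then splits into one wait region (WR) and one buy region (BR).

Fruth, Schöneborn, and Urusov (2019) discovered that stochastic depth can destroy this structure. A trader with a large position may wait while a trader with a smaller one buys. They exclude this behaviour by a condition that makes the cost convex and that bounds the volatility of liquidity in terms of its drift and the resilience. They ask how far beyond convexity WR-BR structure extends, and what risk aversion changes.

We show that the structure survives noise of any size if liquidity shocks are purely transitory or purely permanent. Let $K$ be the inverse depth. Consider a risk-neutral trader, constant resilience, at least three equidistant trading dates, and
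$$\log K_{n+1}=\gamma\log K_n+\log\varepsilon_{n+1},\qquad \gamma\in[0,1],$$
with i.i.d. positive integrable $\varepsilon_n$. We obtain the following classification.

| Persistence | WR-BR structure | Optimal order |
|---|---|---|
| $\gamma=0$ | holds for every noise law | nondecreasing in the current depth |
| $0<\gamma<1$ | fails for some two-point law | need not follow a barrier rule |
| $\gamma=1$ | holds for every noise law | nonincreasing in the current depth |

In continuous time, let $d\log K_t=-\theta\log K_t\,dt+dL_t$ with $\theta\ge0$. Then WR-BR structure holds for all Lévy processes $L$ with $\mathbb E e^{L_1}<\infty$ if and only if $\theta=0$.

For independent liquidity we allow the laws and the resilience to vary arbitrarily over time, and we add a deterministic quadratic inventory penalty. In discrete time we find a necessary and sufficient condition on the penalty for WR-BR structure to hold in all such models. Constant parameters satisfy it. If it is violated, the structure fails even for some deterministic depth.

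Our positive results in continuous time concern the value function, in terms of which WR-BR structure is defined. We prove existence and uniqueness of optimal strategies in discrete time only.

Execution models fall broadly into two groups. In the first, price impact is instantaneous; see Almgren and Chriss (2001) and, for stochastic liquidity, Almgren (2012). In the second, to which this paper belongs, impact decays at a finite rate, as in Obizhaeva and Wang (2013). The buy-only problem with deterministic time-varying depth was solved for a risk-neutral trader by Fruth, Schöneborn, and Urusov (2014) and Bank and Fruth (2014). Chen, Kou, and Wang (2018) give an algorithm for depth driven by a Markov chain.

Ackermann, Kruse, and Urusov (2021) allow trading in both directions, which makes the problem linear-quadratic. They treat independent multiplicative increments in detail, under a convexity assumption. The penalty proportional to $K$ that we use for random walks is taken from Ackermann, Kruse, and Urusov (2024). Becherer, Bilarev, and Frentrup (2018) and Chevalier, Hafsi, Ly Vath, and Pulido (2025) study free boundaries in models with a different state variable, a noisy volume effect. For non-convex singular control in another setting, see De Angelis, Ferrari, and Moriarty (2015).

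Section 2 compares our results with the closest earlier work. Sections 3 and 4 set up the problem. Section 5 states the two WR-BR theorems and Section 6 applies them. Section 7 treats intermediate persistence, Section 8 risk aversion, and Section 9 concludes. The main proofs are in Appendices A–E.

## 2 Connection to previous work

We write FSU for Fruth, Schöneborn, and Urusov (2019).

**Model.** We use the model of FSU and their definition of WR-BR structure. The only addition is the inventory penalty, which may be zero.

**Topic 1: Structure without convexity.** For $dK=\mu\,dt+\sigma\,dW$, FSU assume $2\rho+\mu/K-\sigma^2/K^2>0$ together with integrability conditions. They derive strict convexity, then uniqueness, then WR-BR structure. We instead find shape properties of the value function that are preserved by dynamic programming. For independent liquidity the property is a nonlinear differential inequality, and it survives averaging because of a covariance inequality. For random walks it is convexity of the first derivative. The reduction of one trade to a one-sided extremum in Section 4 is adapted from Fruth, Schöneborn, and Urusov (2014).

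According to FSU, the thesis Fruth (2011) contains alternative sufficient conditions for geometric Brownian motion (GBM), the scaling form of its barrier, and a three-date counterexample for time-inhomogeneous GBM. We claim no novelty for the GBM cases covered there.

**Topic 2: Counterexamples.** The counterexamples in FSU have three trading dates and time-dependent data. FSU also report a two-scenario example in continuous time from Fruth (2011). Ours are time-homogeneous and exist for every positive speed of mean reversion.

**Topic 3: Response to liquidity.** FSU observe numerically that the optimal strategy is *aggressive in the liquidity* under fast mean reversion and *passive in the liquidity* under slow mean reversion. Theorems 5.2 and 5.4 establish these behaviours at the two extremes of persistence.

## 3 Model description

We work on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_s)_{s\in[0,T]},\mathbb P)$ satisfying the usual conditions.

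**Standing Assumption.**

(i) The illiquidity $K$ is a progressively measurable $(\mathcal F_s)$-Markov process in $(0,\infty)$ with finite first moments.

(ii) The resilience $\rho:[0,T]\to(0,\infty)$ is deterministic and integrable. We put $\pi_s=\exp(-\int_0^s\rho_{s'}ds')$.

A strategy for buying $x$ shares on $[t,T]$ is an adapted, nondecreasing, left-continuous process $\Theta$ with $\Theta_t=0$ and $\Theta_{T+}=x$. The remaining position is $X=x-\Theta$. The price deviation solves $dD_s=-\rho_sD_s\,ds+K_s\,d\Theta_s$ with $D_t=\delta\ge0$. Given a penalty rate $\lambda(s,\kappa)\ge0$, the cost is
$$J(\Theta)=\mathbb E_{t,\kappa}\Big[\int_{[t,T]}\Big(D_s+\frac{K_s}2\Delta\Theta_s\Big)d\Theta_s+\frac12\int_t^T\lambda(s,K_s)X_s^2\,ds\Big],$$
where $K_t=\kappa$ under $\mathbb P_{t,\kappa}$. Its infimum is the value function $U(t,\delta,x,\kappa)$. The risk-neutral case is $\lambda=0$. By homogeneity,
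$$U(t,\delta,x,\kappa)=x^2u(t,\delta/x,\kappa),\qquad u(t,\delta,\kappa):=U(t,\delta,1,\kappa).$$

For $x=1$ and $\alpha\in(0,1)$, let $\tau_\alpha=\inf\{s\ge t:\Theta_{s+}>\alpha\}$ be the stopping time at which share $\alpha$ is bought. A change of variables gives
$$J(\Theta)=\mathbb E_{t,\kappa}\int_0^1\Big[\pi_{\tau_\alpha}\Big(\frac{\delta}{\pi_t}+\int_0^\alpha\frac{K_{\tau_\beta}}{\pi_{\tau_\beta}}d\beta\Big)+(1-\alpha)\int_t^{\tau_\alpha}\lambda(s,K_s)\,ds\Big]d\alpha. \tag{1}$$
Thus $u(t,\cdot,\kappa)$ is an infimum of affine functions. It is concave, with slopes in $[\pi_T/\pi_t,1]$.

In **discrete time**, orders $\xi_n\ge0$ are placed only at dates $t_0<\dots<t_N=T$. We index all quantities by $n$. The data are then $(K_n)$ and
$$a_n=\frac{\pi_{t_{n+1}}}{\pi_{t_n}}\in(0,1),\qquad \lambda_n(\kappa)=\mathbb E_{t_n,\kappa}\int_{t_n}^{t_{n+1}}\lambda(s,K_s)\,ds .$$
Dynamic programming gives $u_N(\delta,\kappa)=\delta+\kappa/2$ and
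$$v_n(\delta,\kappa):=\tfrac12\lambda_n(\kappa)+\mathbb E_{t_n,\kappa}\,u_{n+1}(a_n\delta,K_{n+1}), \tag{2}$$
$$u_n(\delta,\kappa)=\min_{\xi\in[0,1]}\Big\{\Big(\delta+\frac\kappa2\xi\Big)\xi+(1-\xi)^2v_n\Big(\frac{\delta+\kappa\xi}{1-\xi},\kappa\Big)\Big\}. \tag{3}$$
The last term is zero for $\xi=1$. The function $v_n$ is the cost of waiting at $t_n$. A strategy is optimal if and only if its orders, as fractions of the remaining position, almost surely attain the minima in (3).

## 4 Definition of WR-BR structure

**Definition 4.1 (FSU).** The inner buy region $Br_{t,\kappa}$ is the set of $y>0$ for which some $\xi\in(0,y)$ satisfies
$$U(t,1,y,\kappa)=U(t,1+\kappa\xi,y-\xi,\kappa)+\Big(1+\frac\kappa2\xi\Big)\xi .$$
WR-BR structure holds at $(t,\kappa)$ if $Br_{t,\kappa}=(c(t,\kappa),\infty)$ for some $c(t,\kappa)\in[0,\infty]$. The model has WR-BR structure if this holds for all trading times $t$ and all $\kappa>0$.

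We use the reciprocal barrier $b=1/c$. For fixed $\kappa$ and a concave $f:[0,\infty)\to[0,\infty)$, put
$$S_f(z)=\frac{z+\kappa/2-f(z)}{(\kappa+z)^2},\qquad G_f(z)=z+(\kappa+z)f'(z)-2f(z),$$
and $S_f(\infty)=0$. The function $S_f$ is a normalised saving relative to buying everything at once. Wherever $f$ is differentiable,
$$S_f'(z)=-\frac{G_f(z)}{(\kappa+z)^3}. \tag{4}$$
For $x=1$, the order $\xi=(z-\delta)/(\kappa+z)$ moves the ratio $D/X$ from $\delta$ to $z\in[\delta,\infty]$, and
$$\Big(\delta+\frac\kappa2\xi\Big)\xi+(1-\xi)^2f(z)=\delta+\frac\kappa2-(\kappa+\delta)^2S_f(z). \tag{5}$$

**Lemma 4.2 (Reformulation).** *Let $t$ be a trading time and $u=u(t,\cdot,\kappa)$. Then $S_u$ is nonincreasing. WR-BR structure holds at $(t,\kappa)$ with $c=1/b$ if and only if $S_u$ is constant on $[0,b)$ and strictly decreasing on $(b,\infty)$.*

*Proof.* An immediate order is always admissible, so (5) gives $S_u(\delta)\ge S_u(z)$ for $z\ge\delta$. By (5) and homogeneity, $1/\delta\in Br_{t,\kappa}$ exactly when $S_u(\delta)=S_u(z)$ for some finite $z>\delta$. The claim follows because $S_u$ is continuous. ∎

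**Lemma 4.3 (One trading date).** *Let $v\ge0$ be concave and $C^1$, and let $u$ be obtained from $v$ by (3). Suppose that $G_v<0$ on $[0,b)$ and $G_v>0$ on $(b,\infty)$ for some $b\in[0,\infty)$. Then the unique minimiser in (3) is $(b-\delta)^+/(\kappa+b)$. Moreover, $u$ is $C^1$, $S_u(\delta)=S_v(\delta\vee b)$, and $G_u=G_v^+$.*

*Proof.* By (5), $S_u(\delta)=\max_{z\in[\delta,\infty]}S_v(z)$. Now apply (4), noting that $G_v(b)=0$ if $b>0$. ∎

If Lemma 4.3 applies at all dates $n<N$ and all $\kappa$, the unique optimal strategy is
$$\xi_n=\frac{\big(b(t_n,K_n)X_n-D_n\big)^+}{K_n+b(t_n,K_n)}\quad(n<N),\qquad \xi_N=X_N, \tag{6}$$
where $X_n$ and $D_n$ are the values before the order at $t_n$.

## 5 The WR-BR theorems

We begin with purely transitory shocks.

**Assumption 5.1 (Independent liquidity).** The penalty rate is a deterministic integrable function $\lambda(t)$.

- *Discrete time.* $K_{n+1}$ is independent of $\mathcal F_{t_n}$ for every $n$. Its law may depend on $n$.
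- *Continuous time.* There are a continuous function $\bar K:[0,T]\to(0,\infty)$ and an $(\mathcal F_s)$-Poisson random measure with finite intensity $\nu_s(d\kappa)\,ds$, where $\nu_s$ is carried by $(0,\bar K(s)]$. We have $K_s=\kappa$ if $(s,\kappa)$ is a point of this measure, and $K_s=\bar K(s)$ otherwise.

The continuous-time model describes an intraday pattern with fleeting moments of extra depth. In both models the initial value of $K$ has no effect on later values.

We need one condition on the penalty, stated for discrete and continuous time respectively:
$$n\mapsto\frac{\lambda_n}{\pi_{t_n}-\pi_{t_{n+1}}}\ \text{ is nondecreasing},\qquad t\mapsto\frac{\lambda(t)}{\rho_t\pi_t}\ \text{ is nondecreasing}. \tag{M}$$
It holds if $\lambda=0$, and also if $\lambda(\cdot)$ and $\rho$ are constant.

**Theorem 5.2 (WR-BR theorem for independent liquidity).** *Under Assumption 5.1 and (M), the model has WR-BR structure, and $b(t,\kappa)$ is nonincreasing in $\kappa$. In discrete time, (6) is the unique optimal strategy, and for given $X_n,D_n$ the order is nonincreasing in $K_n$.*

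We turn to purely permanent shocks.

**Assumption 5.3 (Random walk liquidity).** Let $\bar\lambda\ge0$.

- *Discrete time.* $a_n\equiv a$, $\lambda_n(\kappa)=\bar\lambda\kappa$ and $K_{n+1}=K_n\varepsilon_{n+1}$. The $\varepsilon_n$ are positive, integrable and identically distributed, and $\varepsilon_{n+1}$ is independent of $\mathcal F_{t_n}$.
- *Continuous time.* $\rho$ is constant, $\lambda(t,\kappa)=\bar\lambda\kappa$ and $K_s=K_0e^{L_s}$ for an $(\mathcal F_s)$-Lévy process $L$ with $\mathbb Ee^{L_1}<\infty$.

**Theorem 5.4 (WR-BR theorem for random walk liquidity).** *Under Assumption 5.3, the model has WR-BR structure, and $b(t,\kappa)=\kappa\,b(t,1)$. In discrete time, (6) is the unique optimal strategy, and for given $X_n,D_n$ the order is nondecreasing in $K_n$.*

We outline the arguments here. The proofs are in Appendices A, B and C.

### 5.1 Independent liquidity

Let $\mathcal V$ be the set of concave $f:[0,\infty)\to(0,\infty)$ with Lipschitz derivative and $0<f'<1$. For $f\in\mathcal V$ define
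$$k_f=\frac{2f-\delta f'-\delta}{f'},\qquad R_f=\frac{2f-\delta f'}{1-f'},\qquad \Lambda_f=f'(1-f')+(2f-\delta)f''.$$
Then $2f-\delta=(k_f+\delta)f'=(R_f-\delta)(1-f')$. Direct computation gives
$$G_f=(\kappa-k_f)f',\qquad k_f'=-\frac{\Lambda_f}{(f')^2},\qquad R_f'=\frac{\Lambda_f}{(1-f')^2}, \tag{7}$$
$$\Lambda_f=f'\,\big[1-f'+(k_f+\delta)f''\big]=(1-f')\big[f'+(R_f-\delta)f''\big]. \tag{8}$$
Statements involving second derivatives are understood almost everywhere.

By (7), $k_f$ is a reservation illiquidity: a small purchase pays if $\kappa<k_f(\delta)$. To interpret $R_f$, consider
$$Q_{\kappa,r}(\delta):=\min_{\xi\in\mathbb R}\Big\{\Big(\delta+\frac\kappa2\xi\Big)\xi+\frac r2(1-\xi)^2\Big\}=\delta+\frac\kappa2-\frac{(\kappa+\delta)^2}{2(\kappa+r)}.$$
This is the cost when the remainder is bought in a fresh book with illiquidity $r$. On $[0,r)$ it has $k\equiv\kappa$, $R\equiv r$ and $\Lambda\equiv0$. So $R_f$ is an effective illiquidity of the future.

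The single inequality $\Lambda_f\ge0$ says both that $k_f$ decreases and that $R_f$ increases. The next three lemmas carry it through one period.

**Lemma 5.5 (Trading).** *Let $v\in\mathcal V$ with $\Lambda_v>0$. Then $k_v$ decreases strictly from $k_v(0)>0$ to $-\infty$. For each $\kappa>0$, Lemma 4.3 applies with $b(\kappa)=k_v^{-1}(\kappa)$ if $\kappa<k_v(0)$ and $b(\kappa)=0$ otherwise. The resulting function $u_\kappa$ lies in $\mathcal V$. It equals $Q_{\kappa,R_v(b(\kappa))}$ on $[0,b(\kappa))$ and $v$ on $[b(\kappa),\infty)$. The Lipschitz constant of $u_\kappa'$ is bounded in $\kappa$.*

**Lemma 5.6 (Averaging).** *In this situation, let $K$ be any positive random variable and $\bar u=\mathbb E\,u_K$. Then $\bar u\in\mathcal V$, $\Lambda_{\bar u}\ge0$ and $R_{\bar u}\ge R_v$.*

**Lemma 5.7 (Waiting).** *Let $a\in(0,1)$ and $\ell\ge0$. Let $\bar u\in\mathcal V$ satisfy $\Lambda_{\bar u}\ge0$ and $R_{\bar u}>a\ell$. Then $v(\delta)=(1-a)\ell/2+\bar u(a\delta)$ lies in $\mathcal V$ and satisfies $\Lambda_v>0$ and $R_v>\ell$.*

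Lemma 5.6 is the main step, because $\Lambda$ is nonlinear. Independence enters there: all the functions $u_\kappa$ come from the same $v$.

### 5.2 Random walk liquidity

By scaling we may take $\kappa=1$. Then $G_f''=(1+\delta)f'''$, so $G_f$ is convex exactly when $f'$ is convex. Averaging over the noise preserves convexity of $f'$. Trading replaces $G$ by $G^+$, which preserves convexity of $G$. A convex function that starts below zero changes sign at most once, so it remains to control $G$ at the origin.

### 5.3 Continuous time

Strict monotonicity of $S_u$ could be lost in a limit. The discrete-time proofs give more, however: $G_u/u'$ is nondecreasing in the first class, and $G_u$ is nondecreasing in the second. These properties pass to limits and imply WR-BR structure.

## 6 Example models with WR-BR structure

**Example 6.1 (Intraday pattern with noise).** Let $K_n=\bar K_n\varepsilon_n$ with any positive pattern $(\bar K_n)$ and independent positive integrable $\varepsilon_n$. Let $\lambda=0$. Theorem 5.2 applies for every resilience. The trader buys exactly when $K_n<k_{v_n}(D_n/X_n)$, and Lemma 5.5 and (2) give $v_{n-1}$ from $v_n$ by one integration.

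The cost need not be convex. If the position is split between dates $n$ and $n+1$, the second derivative of the cost in $\xi_n$ is $\mathbb EK_{n+1}-(2a_n-1)\kappa$. This is negative whenever $\kappa>\mathbb EK_{n+1}$ and $a_n$ is close enough to one.

**Example 6.2 (GBM and jumps).** Let $dK=\bar\mu K\,dt+\bar\sigma K\,dW$, with constant $\rho$ and $\lambda=0$. Proposition 6.2 of FSU requires $\bar\sigma^2<2\rho+\bar\mu$. Theorem 5.4 gives WR-BR structure for all $\bar\mu$, $\bar\sigma$ and $\rho>0$. One may add any Lévy jumps to $\log K$, provided $K$ keeps a finite mean.

**Example 6.3 (Deterministic depth).** With $\nu=0$, Theorem 5.2 contains the WR-BR structure for continuous deterministic $K$ proved by Fruth, Schöneborn, and Urusov (2014). It extends this structure to all penalties satisfying (M).

## 7 Counterexamples for intermediate persistence

**Theorem 7.1 (Only the extremes are safe).** *Let $\lambda=0$.*

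1. *Fix $N\ge2$, $a_n\equiv a\in(0,1)$ and $\gamma\in[0,1]$. The model $K_{n+1}=K_n^\gamma\varepsilon_{n+1}$ has WR-BR structure for all i.i.d. positive integrable $(\varepsilon_n)$ if and only if $\gamma\in\{0,1\}$.*
2. *Fix $T>0$, a constant $\rho>0$ and $\theta\ge0$. The continuous-time model $d\log K_t=-\theta\log K_t\,dt+dL_t$ has WR-BR structure for all Lévy processes with $\mathbb Ee^{L_1}<\infty$ if and only if $\theta=0$.*

*The counterexamples can be chosen with two-point noise in 1, and with $L$ a negative multiple of a Poisson process in 2.*

The "if" parts are special cases of Theorems 5.2 and 5.4. Both converses follow from one criterion. For trading times $t<T$ put
$$M_t=\mathbb E[K_T\mid\mathcal F_t],\qquad B_t=\frac{M_t-\pi_TK_t/\pi_t}{\pi_t-\pi_T}.$$
A trader restricted to the two dates $t$ and $T$ would use the barrier $\pi_tB_t^+$.

**Proposition 7.2 (A criterion for failure).** *Let $\lambda=0$, $K_0=\kappa$ and $B_0>0$, in discrete or continuous time. Suppose that:*

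*(a) Almost surely, for each trading time $t<T$, either $B_t\le B_0/2$, or $B_t\le B_0$ and $K_s\ge\kappa$ at all trading times $s\le t$.*

*(b) Some stopping time $\sigma$ with values in the trading times satisfies $\kappa\,\mathbb E[K_T-K_\sigma]>B_0^2$.*

*Then WR-BR structure fails at $(0,\kappa)$.*

The proofs are in Appendix D. The mechanism is as follows. A favourable shock may make the book very deep, after which the depth recedes only in part. Buying at that moment beats buying at $T$, but only for a trader whose price deviation is almost zero. A trader with a very large position relative to her deviation therefore waits, in order to keep this option. A trader with a moderate position has already lost it, and buys.

## 8 Risk aversion

Condition (M) cannot be weakened in discrete time.

**Theorem 8.1 (Penalties that preserve WR-BR structure).** *Fix the trading dates, the resilience and deterministic weights $\lambda_0,\dots,\lambda_{N-1}\ge0$. The following are equivalent.*

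1. *Condition (M) holds.*
2. *Every model with independent liquidity has WR-BR structure.*
3. *For every deterministic positive sequence $(K_n)$, WR-BR structure holds at every $(t_n,K_n)$.*

The proof is in Appendix E. For constant resilience and equidistant dates, (M) reads $\lambda_{n+1}\ge a\lambda_n$. The penalty may fall over time, but not faster than price impact decays.

The penalty is usually taken proportional to the variance rate of the price. A sharp fall in price volatility can therefore produce several wait regions even when liquidity is known in advance.

## 9 Concluding discussions

### Summary

WR-BR structure holds for independent liquidity and for time-homogeneous random walk liquidity, with no restriction on the size of the noise. Within log-linear models, every intermediate degree of persistence admits a counterexample. For independent liquidity in discrete time, (M) describes exactly which penalties always preserve the structure.

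### Follow-up questions and open problems

- In the continuous-time settings of Section 5, when is reflection at the barrier the unique optimal strategy?
- Our continuous-time counterexample uses jumps. Does WR-BR structure always hold if $\log K$ is a Gaussian Ornstein–Uhlenbeck process, or if $K$ is a Cox–Ingersoll–Ross process satisfying the Feller condition?

## A Independent liquidity in discrete time

**Proof of Lemma 5.5.** The functions $k_v$ and $R_v$ are locally Lipschitz and positive at zero. By (7), $k_v$ is strictly decreasing and $R_v$ is strictly increasing. As $\delta\to\infty$, we have $(2v-\delta v'-\delta)/\delta\to v'(\infty)-1<0$, so $k_v\to-\infty$. Since $G_v=(\kappa-k_v)v'$, Lemma 4.3 applies with the stated $b=b(\kappa)$.

Suppose $b>0$ and put $r=R_v(b)$. The equation $G_v(b)=0$ gives
$$S_v(b)=\frac{1-v'(b)}{2(\kappa+b)}=\frac1{2(\kappa+r)}.$$
Hence $u_\kappa=Q_{\kappa,r}$ on $[0,b]$. There,
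$$1-u_\kappa'(\delta)=\frac{\kappa+\delta}{\kappa+r},\qquad 0<-u_\kappa''=\frac1{\kappa+r}\le\frac1{R_v(0)}. \tag{9}$$
Also $u_\kappa(0)=\kappa r/(2(\kappa+r))>0$. Since $u_\kappa$ is $C^1$ and equals $v$ on $[b,\infty)$, the remaining claims follow. ∎

**Proof of Lemma 5.6.** We have $0<u_\kappa\le v$, and the derivatives $u_\kappa'$ are uniformly Lipschitz. Hence $\bar u\in\mathcal V$. Put
$$w(\delta,\kappa)=1-u_\kappa'(\delta)>0,\qquad R(\delta,\kappa)=R_{u_\kappa}(\delta)=R_v\big(\delta\vee b(\kappa)\big).$$
The function $b(\cdot)$ is bounded and nonincreasing. So $R(\delta,\kappa)$ is nondecreasing in $\delta$, and bounded and nonincreasing in $\kappa$. The numerator of $R_f$ is linear in $f$, which gives
$$R_{\bar u}(\delta)=\frac{\mathbb E[w(\delta,K)R(\delta,K)]}{\mathbb E[w(\delta,K)]}\ge R_v(\delta). \tag{10}$$

Fix $\delta>0$ such that $v''(\delta)$ exists, $\Lambda_v(\delta)>0$ and $\mathbb P(b(K)=\delta)=0$. Almost every $\delta$ has these properties. By (9),
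$$g(\kappa):=\partial_\delta\log w(\delta,\kappa)=\begin{cases}\dfrac1{\kappa+\delta},&\kappa<k_v(\delta),\\[2mm] \dfrac{-v''(\delta)}{1-v'(\delta)},&\kappa>k_v(\delta).\end{cases}$$
The function $g$ is bounded, and we claim that it is nonincreasing. If $k_v(\delta)\le0$, it is constant. Otherwise the first form of $\Lambda_v>0$ in (8) gives
$$\frac{-v''(\delta)}{1-v'(\delta)}<\frac1{k_v(\delta)+\delta},$$
which proves the claim.

Near $\delta$, both $w$ and $R$ are bounded and Lipschitz in their first argument, uniformly in $\kappa$. We may therefore differentiate (10) under the expectations. Let $\mathbb Q$ have density proportional to $w(\delta,K)$. Then
$$R_{\bar u}'(\delta)=\mathbb E_{\mathbb Q}\big[\partial_\delta R(\delta,K)\big]+\operatorname{Cov}_{\mathbb Q}\big(g(K),R(\delta,K)\big).$$
The first term is nonnegative. The second is the covariance of two nonincreasing functions of $K$, so it is nonnegative by Chebyshev's association inequality. By (7), $\Lambda_{\bar u}(\delta)\ge0$. ∎

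**Proof of Lemma 5.7.** Clearly $v\in\mathcal V$. Write $z=a\delta$. Substituting $v'(\delta)=a\bar u'(z)$ and $v''(\delta)=a^2\bar u''(z)$ gives
$$\Lambda_v(\delta)=a^2\Lambda_{\bar u}(z)+a(1-a)\big[\bar u'(z)+(a\ell-z)\bar u''(z)\big]. \tag{11}$$
If $\bar u''(z)=0$, the bracket is positive. If $\bar u''(z)<0$, the bracket strictly exceeds $\bar u'(z)+(R_{\bar u}(z)-z)\bar u''(z)$, which is nonnegative by (8). Hence $\Lambda_v>0$. Finally,
$$R_v(\delta)=\frac{(1-a)\ell+R_{\bar u}(z)(1-\bar u'(z))}{1-a\bar u'(z)}>\frac{(1-a)\ell+a\ell(1-\bar u'(z))}{1-a\bar u'(z)}=\ell. \qquad ∎$$

**Proof of Theorem 5.2 in discrete time.** Put $\ell_n=\lambda_n/(1-a_n)$. Condition (M) is equivalent to
$$a_{n-1}\ell_{n-1}\le\ell_n,\qquad 1\le n\le N-1. \tag{12}$$
By independence, $v_n$ does not depend on $\kappa$. We show by backward induction that
$$v_n\in\mathcal V,\qquad\Lambda_{v_n}>0,\qquad R_{v_n}>\ell_n. \tag{13}$$

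This holds for the affine function $v_{N-1}(\delta)=(\lambda_{N-1}+\mathbb EK_N)/2+a_{N-1}\delta$. Assume it for some $n\ge1$. By Lemmas 5.5 and 5.6, the function $\bar u=\mathbb E\,u_n(\cdot,K_n)$ lies in $\mathcal V$ and satisfies $\Lambda_{\bar u}\ge0$ and $R_{\bar u}>\ell_n\ge a_{n-1}\ell_{n-1}$. Lemma 5.7 now gives (13) for $n-1$.

Thus Lemma 5.5 applies at every date. Lemmas 4.2 and 4.3 give WR-BR structure and the unique optimal strategy (6). The barrier is nonincreasing in $\kappa$. The order $(b-\delta)^+/(\kappa+b)$ is nondecreasing in $b$ and nonincreasing in $\kappa$, which gives the last claim. ∎

## B Random walk liquidity in discrete time

**Proof of Theorem 5.4 in discrete time.** By scaling, $u_n(\delta,\kappa)=\kappa\,u_n(\delta/\kappa,1)$. We take $\kappa=1$ and drop it from the notation. With $m=\mathbb E\varepsilon$, (2) becomes
$$v_n(\delta)=\frac{\bar\lambda}2+\mathbb E\big[\varepsilon\,u_{n+1}(a\delta/\varepsilon)\big].$$
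If $u_{n+1}$ is $C^1$, bounded convergence shows that $v_n$ is $C^1$, with
$$v_n'(\delta)=a\,\mathbb E\,u_{n+1}'(a\delta/\varepsilon). \tag{14}$$
In particular $v_n'\le a$, so $G_{v_n}(\delta)/\delta\to1-v_n'(\infty)>0$ as $\delta\to\infty$.

Put $p_n=2u_n(0)$. Every strategy has positive cost and the minimum is attained, so $p_n>0$. Buying everything at once shows that $u_{N-1}\le u_N$. The recursion (2)–(3) is monotone and does not depend on $n$, so $p_n\le p_{n+1}$ for all $n$.

We prove by backward induction:

> $(\mathrm H_n)$ The function $v_n$ is $C^1$ and $G_{v_n}$ is convex. Moreover, $v_n$ is affine or $G_{v_n}(0)<0$.

First we record the consequences of $(\mathrm H_n)$. If $v_n$ is affine, then $G_{v_n}$ is affine with positive slope. If $G_{v_n}(0)<0$, then $G_{v_n}$ has exactly one zero, because it is convex and tends to infinity. In both cases Lemma 4.3 applies. So $u_n$ is $C^1$, and $G_{u_n}=G_{v_n}^+$ is convex and nondecreasing.

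The function $v_{N-1}$ is affine, so $(\mathrm H_{N-1})$ holds. Let $n\le N-2$ and assume $(\mathrm H_j)$ for all $j>n$.

*Convexity.* For every $C^1$ function $f$, the identity $G_f''=(1+\delta)f'''$ holds in the sense of distributions. Since $G_{u_{n+1}}$ is convex, so is $u_{n+1}'$. By (14), $v_n'$ is convex, and therefore so is $G_{v_n}$.

*The value at zero.* If $G_{v_{n+1}}(0)\ge0$, then $v_{n+1}$ is affine and $u_{n+1}=v_{n+1}$. Hence $v_n$ is affine.

Suppose instead that $G_{v_{n+1}}(0)<0$. For $n\le j\le N-1$, (14) and $G_f(0)=f'(0)-2f(0)$ give
$$G_{v_j}(0)=a\,G_{u_{j+1}}(0)+(a-m)p_{j+1}-\bar\lambda. \tag{15}$$
Here $G_{u_{j+1}}\ge0$, including for $j+1=N$, where $G_{u_N}=0$. Taking $j=n+1$ yields $(a-m)p_{n+2}<\bar\lambda$.

It follows that $(a-m)p_{n+1}<\bar\lambda$. Indeed, if $a\ge m$ we use $p_{n+1}\le p_{n+2}$, and if $a<m$ the left side is negative. Since $G_{u_{n+1}}(0)=G_{v_{n+1}}(0)^+=0$, (15) with $j=n$ gives $G_{v_n}(0)<0$. This proves $(\mathrm H_n)$.

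Lemmas 4.2 and 4.3 now give WR-BR structure and the unique optimal strategy. By scaling, the barrier is $b_n\kappa$ for a constant $b_n$. The order equals $(b_nX_n-D_n/K_n)^+/(1+b_n)$, which is nondecreasing in $K_n$. ∎

## C Passage to continuous time

At $t=T$ we have $S_u\equiv0$ and there is nothing to prove. Fix $t<T$ and take equidistant grids $t=t_0<\dots<t_N=T$. We construct discrete models whose value functions $u^N$ at $t_0$ converge pointwise to $u=u(t,\cdot,\kappa)$.

**Approximation under Assumption 5.3.** Restrict trading to the grid. This gives a discrete model satisfying Assumption 5.3, with penalty constant $\bar\lambda\int_0^{(T-t)/N}\mathbb Ee^{L_s}ds$. Clearly $u^N\ge u$.

Choose $C$ with $\mathbb P(\inf_{s\le T}L_s>-C)\ge1/2$. The strong Markov property gives
$$\mathbb P\Big(\sup_{s\le T}L_s>y\Big)\le2\,\mathbb P(L_T>y-C),$$
so $\mathbb E\sup_sK_s<\infty$.

Given any strategy, round each $\tau_\alpha$ up to the grid. This defines a grid strategy. Since $K$ is right-continuous, dominated convergence in (1) shows that the costs converge. Hence $u^N\to u$.

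**Approximation under Assumption 5.1.** Put $\sigma_0=t$. For $n\ge1$, let $\sigma_n$ be the first Poisson time in $(t_{n-1},t_n]$, or $t_n$ if there is none. Put $K^N_n=K_{\sigma_n}$. For $n\ge1$ this variable is $\mathcal F_{t_n}$-measurable and independent of $\mathcal F_{t_{n-1}}$.

Consider the discrete model with illiquidity $(K_n^N)$ and with $a_n,\lambda_n$ as in Section 3. It satisfies (M), because $\lambda_n/(\pi_{t_n}-\pi_{t_{n+1}})$ is a weighted average of $\lambda/(\rho\pi)$ over $[t_n,t_{n+1}]$.

The $n$-th optimal order in this model depends only on $K_0^N,\dots,K_n^N$. It can therefore be placed at $\sigma_n$ in the continuous model. The process $K$ is bounded, and $\pi$, $1/\pi$ and $\int_0^\cdot\lambda$ are uniformly continuous. So (1) gives $u\le u^N+o(1)$.

Conversely, take any continuous-time strategy $\Theta$. Assign the shares bought at $t$ to date $0$, and those bought in $(t_{n-1},t_n]$ to date $n$. With probability tending to one, no grid interval contains two Poisson times. On that event,
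$$K_n^N\le K_s+o(1)\quad\text{for all } s\in(t_{n-1},t_n],$$
uniformly in $n$, because $\bar K$ is uniformly continuous and the marks lie below $\bar K$. By (1), $u^N\le J(\Theta)+o(1)$. Hence $u^N\to u$.

**Proof of Theorems 5.2 and 5.4 in continuous time.** The functions $u^N$ are concave and $C^1$. Therefore $(u^N)'\to u'$ on the set $E$ of points $\delta>0$ where $u$ is differentiable. The complement of $E$ is countable, and $u'\ge\pi_T/\pi_t>0$ on $E$.

Under Assumption 5.3, $G_{u^N}$ is nonnegative and nondecreasing by Appendix B. The same then holds for $G_u$ on $E$.

Under Assumption 5.1, Lemma 5.5 and (7) give
$$G_{u^N}/(u^N)'=(\kappa-k^N)^+,$$
where $k^N$ is decreasing and does not depend on $\kappa$. So $G_u/u'$ is nonnegative and nondecreasing on $E$.

In both cases there is $b\in[0,\infty]$ with $G_u=0$ on $E\cap(0,b)$ and $G_u>0$ on $E\cap(b,\infty)$. The function $S_u$ is locally Lipschitz, so (4) and Lemma 4.2 give WR-BR structure.

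Under Assumption 5.1, $G_u/u'$ is also nondecreasing in $\kappa$ at common points of differentiability. Hence $b$ is nonincreasing in $\kappa$. Under Assumption 5.3, scaling gives $b(t,\kappa)=\kappa b(t,1)$. ∎

## D Proofs for Section 7

**Proof of Proposition 7.2.** Let $x=1$. Buying everything at $T$ costs $v^*(\delta)=\pi_T\delta+\frac12\mathbb EK_T$. For a given strategy put
$$Z_\alpha=\delta+\int_0^\alpha \frac{K_{\tau_\beta}}{\pi_{\tau_\beta}}\,d\beta .$$
By Fubini's theorem and optional sampling,
$$\int_0^1Z_\alpha\,d\alpha=\delta+\int_0^1(1-\alpha)\frac{K_{\tau_\alpha}}{\pi_{\tau_\alpha}}d\alpha,\qquad\frac12\mathbb EK_T=\mathbb E\int_0^1(1-\alpha)M_{\tau_\alpha}d\alpha .$$
With $B_T:=0$, (1) therefore becomes
$$J(\Theta)=v^*(\delta)+\mathbb E\int_0^1(\pi_{\tau_\alpha}-\pi_T)\big(Z_\alpha-(1-\alpha)B_{\tau_\alpha}\big)d\alpha. \tag{16}$$

Let $\delta\in[B_0/2,B_0]$. If $B_{\tau_\alpha}\le B_0/2$, the integrand is nonnegative because $Z_\alpha\ge\delta$. Otherwise (a) gives $B_{\tau_\alpha}\le B_0$ and $Z_\alpha\ge\delta+\kappa\alpha$. In all cases the integrand is at least
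$$-(1-\pi_T)\big((1-\alpha)B_0-\delta-\kappa\alpha\big)^+.$$
Equality holds for the strategy that buys $(B_0-\delta)/(\kappa+B_0)$ at time zero and the rest at $T$. This strategy is thus optimal, and (5) gives
$$S_u\equiv S_{v^*}(B_0)\quad\text{on }[B_0/2,B_0].$$

We have $G_{v^*}(\delta)=(1-\pi_T)(\delta-B_0)$, so (4) gives
$$S_{v^*}(B_0)\le S_{v^*}(0)+\frac{B_0^2}{2\kappa^3}.$$
On the other hand, buying everything at $\sigma$ shows that $u(0)\le\frac12\mathbb EK_\sigma$. Hence
$$S_u(0)\ge S_{v^*}(0)+\frac{\mathbb E[K_T-K_\sigma]}{2\kappa^2}.$$
By (b), $S_u(0)>S_u(B_0/2)$. Since $S_u$ is constant on $[B_0/2,B_0]$, Lemma 4.2 rules out WR-BR structure. ∎

**Proof of Theorem 7.1, part 1, "only if".** Let $0<\gamma<1$. It suffices to consider the last three dates, so take $N=2$. For $p,\eta\in(0,1)$ let
$$\varepsilon=\begin{cases}\eta&\text{with probability }1-p,\\ H:=(1-(1-p)\eta)/p&\text{with probability }p.\end{cases}$$
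Then $\mathbb E\varepsilon=1$, and
$$B_0=\frac{\kappa^{\gamma^2}\,\mathbb E\varepsilon^\gamma-a^2\kappa}{1-a^2},\qquad B_1=\frac{K_1^\gamma-aK_1}{a-a^2}.$$

As $\eta\to0$, $\mathbb E\varepsilon^\gamma\to p^{1-\gamma}$. The limit of $B_0$ changes sign at
$$\bar\kappa=\big(p^{1-\gamma}/a^2\big)^{1/(1-\gamma^2)}\ge p^{1/(1+\gamma)}.$$
In particular $\bar\kappa^\gamma/p\ge p^{-1/(1+\gamma)}$. Fix $p$ so small that $\bar\kappa^\gamma/p>a^{-1/(1-\gamma)}$. By the intermediate value theorem, for small $\eta$ we can choose $\kappa=\kappa_\eta\to\bar\kappa$ such that $B_0=\eta^{2\gamma/3}$.

On $\{\varepsilon_1=H\}$ we have $K_1\to\bar\kappa^\gamma/p$, so $B_1<0$ for small $\eta$. On $\{\varepsilon_1=\eta\}$ we have $B_1=O(\eta^\gamma)$, so $B_1\le B_0/2$ for small $\eta$. Thus (a) holds.

Let $\sigma=t_1$ on $\{\varepsilon_1=\eta\}$ and $\sigma=T$ otherwise. Then
$$\mathbb E[K_T-K_\sigma]=(1-p)\big((\eta\kappa^\gamma)^\gamma-\eta\kappa^\gamma\big).$$
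This is positive and of exact order $\eta^\gamma$, whereas $B_0^2=\eta^{4\gamma/3}$. So (b) holds for small $\eta$, and Proposition 7.2 applies. ∎

**Proof of Theorem 7.1, part 2, "only if".** Let $\theta>0$. Take $L=-y\Pi$, where $\Pi$ is a Poisson process with rate $2\rho$ and jump times $\sigma_1<\sigma_2<\dots$. With $\kappa=e^{-h}$ and $h>0$,
$$\log K_t=-he^{-\theta t}-y\sum_{\sigma_j\le t}e^{-\theta(t-\sigma_j)}.$$
We let $y\to\infty$ and put $\omega=\exp(-ye^{-\theta T})$, so that $\omega\to0$.

*Step 1: choice of the initial state.* Define the concave function
$$\psi(\tau)=2\rho\int_0^\tau\big(1-\exp(-ye^{-\theta s})\big)ds .$$
For $t<\sigma_1$, the exponential formula for Poisson processes gives $M_t=\exp(-he^{-\theta T}-\psi(T-t))$. Hence
$$B_t=g(t)\,\frac{e^{f(t)}-1}{T-t},$$
where
$$f(t)=h(e^{-\theta t}-e^{-\theta T})+\rho(T-t)-\psi(T-t),\qquad g(t)=\exp(-he^{-\theta t})\,\frac{\pi_T(T-t)}{\pi_t(\pi_t-\pi_T)}.$$
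The function $g$ does not depend on $y$ and extends to a smooth positive function on $[0,T]$.

As $y\to\infty$, $f(0)\to h(1-e^{-\theta T})-\rho T$. This limit changes sign at $\bar h=\rho T/(1-e^{-\theta T})$. For large $y$ we can thus choose $h=h_y\to\bar h$ such that
$$B_0=\omega^{3/4}.$$
Then $f(0)>0$ and $f(0)\to0$.

*Step 2: condition (a) before the first jump.* Here $K_t\ge\kappa$, so we must show $B_t\le B_0$. There are constants $c_0,C_0>0$ such that $f''\ge2c_0$ and $g(t)\le g(0)e^{C_0t}$ on $[0,T]$ for all large $y$. Since $f(T)=0$,
$$f(t)\le\Big(1-\frac tT\Big)f(0)-c_0t(T-t)=\zeta f(0),\qquad\zeta:=\Big(1-\frac tT\Big)\Big(1-\frac{c_0Tt}{f(0)}\Big)\le1.$$
If $\zeta\le0$, then $B_t\le0$. Otherwise, convexity of the exponential gives $e^{f(t)}-1\le\zeta(e^{f(0)}-1)$, and so
$$\frac{B_t}{B_0}\le e^{C_0t}\Big(1-\frac{c_0Tt}{f(0)}\Big)\le\exp\Big(C_0t-\frac{c_0Tt}{f(0)}\Big)\le1$$
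for large $y$.

*Step 3: condition (a) after the first jump.* Let $\sigma_1\le t<T$. Let $\hat K$ be the continuation of $K$ on $[t,T]$ without further jumps. Then $\hat K\le\omega$, and $M_t\le\hat K_T$ because all jumps are downward. The function $z|\log z|$ increases on $(0,1/e)$, so for large $y$
$$M_t-\frac{\pi_T}{\pi_t}K_t\le\int_t^T\frac{\pi_T}{\pi_s}\hat K_s\big(\rho+\theta|\log\hat K_s|\big)ds\le(T-t)\,\omega\,(\rho+\theta y).$$
Also $\pi_t-\pi_T\ge\rho\pi_T(T-t)$. Hence $B_t\le\omega(\rho+\theta y)/(\rho\pi_T)$, which is at most $B_0/2$ for large $y$.

*Step 4: condition (b).* Fix $s_0\in(0,T)$ with $e^{\theta s_0}\le4/3$. Let $\sigma=\sigma_1$ on $\{\sigma_1\le s_0\}$ and $\sigma=T$ otherwise. The event $\{\sigma_1\le s_0\}$ has a positive probability that does not depend on $y$. On it we have $K_\sigma\le e^{-y}$. Considering only paths without further jumps, we also have
$$M_\sigma\ge e^{-2\rho T-h}\exp\big(-ye^{-\theta(T-s_0)}\big).$$
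The last factor is at least $\omega^{4/3}$, and $e^{-y}$ is negligible compared with it because $s_0<T$. Therefore
$$\mathbb E[K_T-K_\sigma]=\mathbb E[M_\sigma-K_\sigma]\ge c_1\omega^{4/3}$$
for some $c_1>0$ and all large $y$. Since $B_0^2=\omega^{3/2}$, condition (b) holds for large $y$. Proposition 7.2 completes the proof. ∎

## E Proof of Theorem 8.1

Theorem 5.2 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Suppose that (M) fails. We construct a deterministic sequence that violates statement 3.

Let $n$ be the largest index for which (12) fails, so that $\ell_n<a_{n-1}\ell_{n-1}$. The induction in Appendix A still gives (13) at date $n$. Put $K_j=1$ for $j\notin\{n-1,n,n+1\}$.

*Choice of $K_{n+1}$ and $K_n$.* We have $u_{n+1}(0,K_{n+1})\le K_{n+1}/2$ and $v_n'\le a_n$, so
$$R_{v_n}(0)\le\frac{\lambda_n+K_{n+1}}{1-a_n}.$$
Fix $K_{n+1}$ so small that $R_{v_n}(0)<a_{n-1}\ell_{n-1}$. Then fix $K_n$ slightly below $k_{v_n}(0)$, so that $b=b(K_n)>0$ and $r:=R_{v_n}(b)<a_{n-1}\ell_{n-1}$.

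By Lemma 5.5, $u_n(\cdot,K_n)=Q_{K_n,r}$ on $[0,b]$, and $v:=v_{n-1}$ lies in $\mathcal V$. Identity (11) gives
$$\Lambda_v(\delta)=a_{n-1}(1-a_{n-1})\,\frac{r-a_{n-1}\ell_{n-1}}{K_n+r}<0\qquad\text{for }0<\delta<b/a_{n-1}.$$
By (7), $k_v$ is strictly increasing near zero. As in the proof of Lemma 5.5, $k_v\to-\infty$. So $k_v$ attains its maximum $\bar k>k_v(0)>0$ at some $z_0>0$.

*Choice of $K_{n-1}$.* For $\kappa=\bar k$ we have $G_v\ge0$ and $G_v(0)>0$. By (4),
$$S_v(0)>\max_{[z_0,\infty]}S_v .$$
The function $S_v(z)$ is jointly continuous in $(z,\kappa)\in[0,\infty]\times(0,\infty)$. The inequality therefore persists for some $\kappa<\bar k$, and we put $K_{n-1}=\kappa$.

For this $\kappa$ we have $G_v(z_0)<0$, so $S_v$ is strictly increasing near $z_0$. Let $u=u_{n-1}(\cdot,\kappa)$. Then $S_u(\delta)=\max_{[\delta,\infty]}S_v$ is constant near $z_0$, while $S_u(0)>S_u(z_0)$. By Lemma 4.2, WR-BR structure fails at $(t_{n-1},K_{n-1})$. ∎
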